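# Flatness Pays for Privacy: Dimension-Free Non-convex Federated Learning under Client-level Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Client-level differential privacy adds noise to every coordinate of a federated model, so general non-convex guarantees deteriorate with the number $d$ of parameters. Shi et al. asked whether training towards a flat landscape can alleviate this loss. We show that flatness under Gaussian weight perturbation removes $d$ altogether.

Consider any non-private run of federated averaging with $T$ rounds, updates of norm at most $C$, and broadcast weights perturbed with standard deviation $\sigma$. The losses and the local training procedure are arbitrary. With $O(CT^{3/2}/(\sigma\epsilon))$ clients, a private protocol produces exactly the same distribution of models. With $O(C^2T^3/(\sigma\epsilon)^2)$ clients, the same holds up to a small total variation error under pure local privacy, with each client sending one bit. Both client counts are optimal.

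We also determine the dimension-free minimax rate for privately finding stationary points of the Gaussian-smoothed objective, for arbitrary Lipschitz losses. Finally, every isotropic private learner produces a model that is flat in the Gaussian sense, whereas the worst-case flatness sought by SAM cannot remove the dimension.

## 1 Introduction

In federated learning (FL), a server trains a model from updates that clients compute on their own data. Client-level differential privacy (DP) protects these data by clipping each update and adding Gaussian noise to the average [2]. The norm of the noise grows like $\sqrt d$ while the signal stays bounded. In the worst case, some dependence on $d$ is unavoidable [4, 5].

Shi et al. [1] proposed to attack this problem through the shape of the landscape. Their algorithm DP-FedSAM runs sharpness-aware minimization (SAM) [3] on each client, so that the model tolerates noise, and optionally sparsifies the updates. It improves accuracy in their experiments. However, their convergence bound retains a noise term proportional to the number of transmitted coordinates.

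### 1.1 Motivation

Behind that work lies the following question. *Can flatness make private training as good as non-private training, with a number of clients that does not depend on the size of the model?*

The answer is yes when flatness is measured by

$$F_\sigma(w)=\mathbb E\,F(w+\sigma\xi),\qquad \xi\sim\mathcal N(0,I_d),$$

where $F$ is the global loss. A learner that minimizes $F_\sigma$ already adds Gaussian noise to its weights. We arrange for the privacy noise to be part of that perturbation. The privacy noise then only has to be smaller than $\sigma$ in each coordinate, and its norm no longer matters.

Our guarantees are relative to non-private training with the same $\sigma$. Since $F_\sigma$ can be far from $F$ on a sharp landscape, they do not contradict [4, 5].

### 1.2 Contributions

Let $M$ be the number of clients. Put $N=M\epsilon$ under central privacy and $N=\sqrt M\epsilon$ under local privacy.

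- **Lossless privatization (Theorems 2 and 3).** Every weight-perturbed run of federated averaging can be reproduced privately once $N\gtrsim CT^{3/2}/\sigma$. The reproduction is exact in the central model. In the local model it is approximate and uses one bit per client. The threshold is necessary already for $d=1$.
- **The minimax rate (Theorems 4 and 5).** Let the losses be $G$-Lipschitz with initial gap $D$, and let the squared smoothing radius decrease by at most $s^2$. In high dimension, the optimal squared gradient norm of the smoothed loss is $\Theta(\min\{G^2,GD/(sN)\})$ in both models. No convexity, smoothness, rank or trace condition is needed.
- **Which flatness matters (Theorems 6 and 7).** Every isotropic private learner finds a model that, after rescaling, tolerates Gaussian perturbations of order $1/N$ per coordinate. Perfect flatness in the sense of SAM still leaves a $\sqrt d$ lower bound.

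### 1.3 Organization

Section 2 discusses earlier work and Section 3 fixes the setting. The algorithms are in Section 4 and their guarantees in Section 5. Section 6 concludes, and Appendix A contains all proofs. The paper has no experiments.

## 2 Related Work

**Dimension in private learning.** General non-convex guarantees depend polynomially on $d$, for both smooth [5] and non-smooth [6] losses. Dimension-free bounds are known for generalized linear models [7], for convex losses with decaying gradient components [8] or a bounded Hessian trace [9], and for random features regression [10]. DPZero [11] treats non-convex losses whose Hessians are everywhere dominated by one matrix of small trace. These results concern the original loss, under structure that we do not assume. For bounded losses, the PAC-Bayes analysis of the exponential mechanism [12] gives dimension-free guarantees in terms of $F_\sigma$. It needs a trusted curator who samples from a non-convex Gibbs measure.

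**Flatness and smoothing.** Randomized smoothing [13] and decreasing smoothing radii [14] are classical tools. DPlis [15] runs DP-SGD on a Gaussian-smoothed loss and interprets the smoothing as an approximation to the randomness of the private output. There the smoothing noise comes on top of the privacy noise, and the convergence analysis uses the improved smoothness constant.

**Compression under local privacy.** Our one-bit message combines the hemisphere mechanism of Duchi, Jordan and Wainwright [16] with the public-coin idea of Bassily and Smith [17]. Estimating even one $d$-dimensional mean under local privacy takes $\Omega(d/\epsilon^2)$ clients [16]. Our protocol avoids this barrier because it never needs an accurate estimate of an average update.

The closest technical work concerns correlated noise. Koloskova et al. [18] observe that anticorrelated noise injection [19] is both a matrix mechanism [20] and a form of randomized smoothing. For a trusted server that sees exact updates, this already implies the exact case of Theorem 2. That construction subtracts the previous round's noise, which an untrusted server cannot do. Our protocol uses only privatized aggregates and public randomness, and it also absorbs the non-Gaussian error of one-bit messages. To our knowledge, this protocol, its optimality, the minimax rate and the converse are new. Two of our lower bounds use the fingerprinting method [21], and the converse uses the Maurey–Pisier rotation argument [22].

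## 3 Preliminary

### 3.1 Federated Learning

Client $i$ has a loss $f_i:\mathbb R^d\to\mathbb R$. In round $t=0,\dots,T-1$, the server broadcasts $x^t$ to a cohort of $m$ clients. The cohorts are chosen independently of everything else.

A *local rule* is any measurable map from a client's data, its own coins and $x^0,\dots,x^t$ to an update $\Delta_i^t$ with $\|\Delta_i^t\|\le C$. It may include any number of local SGD, Adam or SAM steps, followed by sparsification and clipping. We write $g^t$ for the average update of the cohort.

The server optimizer is a fixed lower-triangular matrix $A\in\mathbb R^{T\times T}$, and $(Ag)^t=\sum_{j\le t}A_{tj}g^j$. This covers momentum and learning-rate schedules. We write $\|A\|$ for the operator norm. For FedAvg, $A_{tj}=1$ whenever $j\le t$, so $\|A\|\le\|A\|_F\le T$.

### 3.2 Differential Privacy

Fix $0<\epsilon\le1$.

**Definition 1 (Central model).** All $M$ clients take part in every round, and $F=\frac1M\sum_if_i$. The released transcript is $(\alpha,\alpha\epsilon^2/2)$-Rényi DP for all $\alpha>1$ under replacement of one client's entire data. This is $\epsilon^2/2$-zCDP [23]. We set $N=M\epsilon$.

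**Definition 2 (Local model).** The $M$ clients are drawn independently from a population, and $F=\mathbb Ef_i$. Each client sends one message, in a fixed order. For every public history, the laws of that message under any two datasets are within a factor $e^\epsilon$. We set $N=\sqrt M\epsilon$.

### 3.3 Flat Training

Throughout, $\xi$ and its indexed versions are independent standard Gaussian vectors, and $F_r(w)=\mathbb EF(w+r\xi)$.

**Definition 3 (Flat run).** Given a local rule, a matrix $A$, a starting point $w^0$ and a radius $\sigma>0$, the *flat run* is the non-private process

$$x^t=w^t+\sigma\xi^t,\qquad w^{t+1}=w^0+(Ag)^t. \tag{1}$$

Its output is $x^T$, whose expected loss is $\mathbb EF_\sigma(w^T)$.

With FedAvg and one local gradient step, (1) is SGD on $F_\sigma$.

## 4 Methodology

The server accesses the updates $\Delta_1,\dots,\Delta_m$, whose average is $g$, through one of two aggregators.

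**Option I (Gaussian).** The server receives $\hat g=g+\tau z$ with $z\sim\mathcal N(0,I_d)$. The clients may generate this noise in shares under secure aggregation.

**Option II (one bit).** Let $\theta=\tanh(\epsilon/2)$ and $\lambda=\sqrt{\pi/2}\,C/\theta$. Client $i$ sees a fresh public vector $y_i\sim\mathcal N(0,I_d)$ and sends a bit $b_i\in\{\pm1\}$ with

$$\mathbb E[b_i\mid y_i]=\theta\,\frac{\|\Delta_i\|}{C}\,\operatorname{sign}\langle\Delta_i,y_i\rangle .$$

The server sets $\hat g=\frac\lambda m\sum_ib_iy_i$.

Both options have an error of norm proportional to $\sqrt d$. We will show that this error is Gaussian, apart from a remainder whose size does not depend on $d$.

**Definition 4.** A randomized map from updates to $\hat g$ is a *$(\tau,\nu)$-aggregator* if its law can be realized as

$$\hat g=g+\tau z+e .$$

Here $z\sim\mathcal N(0,I_d)$ is a function of a fresh random seed alone. The remainder $e$ is a function of the same seed and the updates. For all updates, $\mathbb Ee=0$ and $\mathbb E\|e\|^2\le\nu^2$.

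The accumulated noise $\tau Az$ has covariance $\tau^2AA^\top$ across rounds. Our first algorithm adds public noise that completes this covariance to $\sigma^2I_T$.

> **Algorithm 1 (Noise completion).** Requires $\tau\|A\|\le\sigma$.
>
> 1. Draw public vectors $\omega^0,\dots,\omega^{T-1}\in\mathbb R^d$. Independently in each coordinate, their joint law is $\mathcal N(0,\sigma^2I_T-\tau^2AA^\top)$.
> 2. Set $x^0=w^0+\sigma\xi^0$.
> 3. For $t=0,\dots,T-1$, broadcast $x^t$, let the cohort apply its local rule, and obtain $\hat g^t$ from the aggregator. Set $x^{t+1}=w^0+(A\hat g)^t+\omega^t$.
> 4. Output $x^T$.

If only convergence is wanted, a cheaper method is available. It lowers the smoothing variance in each round by exactly the variance of the noise just added. Let $0<s\le\sigma$ and $\sigma_0=\sqrt{\sigma^2+s^2}$.

> **Algorithm 2 (Radius spending).** Let $r_t^2=\sigma_0^2-ts^2/T$ and $\eta=s/(\tau\sqrt T)$.
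>
> 1. For $t=0,\dots,T-1$, each client in the cohort computes $\Delta_i^t=\nabla f_i(w^t+r_t\xi_i^t)$. Obtain $\hat g^t$ from the aggregator and set $w^{t+1}=w^t-\eta\hat g^t$.
> 2. Output $(w^J,r_J)$, with $J$ uniform on $\{0,\dots,T-1\}$.

## 5 Theoretical Analysis

The following two assumptions are used for the convergence results of Section 5.3. Section 5.2 assumes nothing about the losses.

**Assumption 1 (Lipschitz losses).** Every $f_i$ is $G$-Lipschitz. Algorithm 2 is run with $C=G$.

**Assumption 2 (Initial gap).** $F_{\sigma_0}(w^0)-\inf F\le D$, where $D\ge G\sigma$.

### 5.1 Privacy Analysis

**Theorem 1 (Aggregators).**

(a) Option I is a $(\tau,0)$-aggregator. With $m=M$ and $\tau=2C\sqrt T/N$, both algorithms are private in the central model.

(b) Option II is a $(\tau,\nu)$-aggregator with

$$\tau^2=\frac{\pi C^2}{2m\theta^2},\qquad \nu^2=\frac{\pi C^2}{m}.$$

With $M=mT$ and disjoint cohorts, both algorithms are private in the local model.

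**Remark 1.** Privacy holds even when the vectors $\omega^t$ are published. With Option I, Algorithm 1 post-processes the same kind of Gaussian releases as DP-FedAvg. The subsampled accountants used in [1, 2] therefore apply to it as well.

### 5.2 Simulation Analysis

**Theorem 2 (Lossless privatization).** Fix any dimension, losses, local rule and matrix $A$. Let $P$ and $Q$ be the joint laws of the data and $(x^0,\dots,x^T)$ under Algorithm 1 and under the flat run, respectively. If $\nu=0$ and $\tau\|A\|\le\sigma$, then $P=Q$. For any $\nu$, if $\tau\|A\|<\sigma$, then

$$\mathrm{KL}(P\|Q)\le\frac{\nu^2\|A\|_F^2}{2(\sigma^2-\tau^2\|A\|^2)}. \tag{2}$$

In particular, consider FedAvg and put $N_\star=CT^{3/2}/\sigma$.

- In the central model, $P=Q$ whenever $N\ge2N_\star$.
- In the local model, with one bit per client, $\mathrm{TV}(P,Q)\le2\epsilon N_\star/N$ whenever $N\ge4N_\star$.

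**Theorem 3 (Optimality).** Consider FedAvg in either model, with $T$ divisible by $3$, $CT\ge18\sigma$ and $N\ge3600$. There is a local rule in dimension one with the following property. If a private algorithm's output is within total variation $1/10$ of the flat run's output on every instance, then $N\ge N_\star/200$.

**Remark 2.** Theorem 2 transfers every distributional property of the flat run to the private run, including its test accuracy and the basin it reaches. No stability of the training dynamics is needed. By Theorem 3, a universal simulator needs as many clients for one parameter as for arbitrarily many, up to a constant. Particular local rules may need fewer.

**Remark 3.** The theorem concerns large cohorts. With the values $C=0.2$, $T=300$ and noise multiplier $0.95$ used in [1], the condition $\tau\|A\|\le\sigma$ asks for about $36/\sigma$ clients per round.

### 5.3 Convergence Analysis

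**Theorem 4 (Convergence bound).** Suppose Assumptions 1 and 2 hold. In the central model, take Option I and $T=\lceil sN/(2\sigma)\rceil$. In the local model, take Option II and any $m\le T$ with $mT=M$. Then Algorithm 2 satisfies, in every dimension,

$$\mathbb E\|\nabla F_{r_J}(w^J)\|^2\le\min\Big\{G^2,\ \frac{11\,GD}{sN}\Big\}. \tag{3}$$

For $\hat w=w^J+\sqrt{r_J^2-\sigma^2}\,\xi$, the quantity $\mathbb E\|\nabla F_\sigma(\hat w)\|^2$ obeys the same bound plus $G^2s^2/\sigma^2$.

**Theorem 5 (Matching lower bound).** There are absolute constants $c_0,c>0$ for which the following holds. Let $D\ge c_0G\sigma$ and $\Gamma=D/(Gs)$. There is an integer

$$k=O\big((\sigma/s)^2\,\Gamma(\Gamma+N)\big)$$

such that, for $d\ge k$ and in either model, every private algorithm that outputs $w\in\mathbb R^d$ and $r\in[\sigma,\sigma_0]$ has

$$\mathbb E\|\nabla F_r(w)\|^2\ge c\min\Big\{G^2,\ \frac{GD}{sN}\Big\}$$

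on some instance satisfying Assumptions 1 and 2. The central bound also holds for $(\epsilon,\delta)$-DP with $\delta\le\epsilon/\sqrt k$.

**Remark 4.** The rate is governed by $s$, the amount of flatness given up during training. When $s\le D/(GN)$, no algorithm improves on the trivial bound $G^2$ by more than a constant in high dimension. When $s=\sigma$ and $D\asymp G\sigma$, the rate is optimal as soon as $d\gtrsim1+N$. For comparison, applying the smooth rate $(\sqrt d/N)^{4/3}$ of [5] to $F_\sigma$ gives nothing once $d\ge N^2$.

**Remark 5.** Consider a two-layer ReLU network of width $n$ with fixed, balanced output weights $\pm n^{-1/2}$, inputs in the unit ball, and hinge loss. Then $G=1$, and from $w^0=0$ one can take $D=1+\sigma_0$. With $s=\sigma=1$, the bound (3) is $O(1/N)$ for every width, input dimension and distribution of clients.

### 5.4 Flatness Analysis

Call an algorithm *isotropic* if its output has a rotation-invariant law when all client losses are zero. DP-FedAvg and unsparsified DP-FedSAM are isotropic when started at the origin. Any algorithm becomes isotropic when run in a uniformly random orthonormal basis, and this preserves its worst-case guarantee over any rotation-invariant class of losses.

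**Theorem 6 (Privacy forces flatness).** Let $d\ge2$, let $F$ be $G$-Lipschitz, and let $X$ be the output of an isotropic private algorithm in either model. For $\sigma>0$, put

$$\rho=\min\{\sigma,\|X\|/\sqrt d\},\qquad W=\sqrt{1-\rho^2d/\|X\|^2}\;X,$$

with $W=0$ if $X=0$. Then

$$\mathbb E\,|F(W+\rho\xi)-F(X)|\le6G\sigma(1+N).$$

**Remark 6.** The Lipschitz property alone gives only $O(G\sigma\sqrt d)$. If the root-mean-square weight of $X$ is at least $\sigma$, the theorem gives $\mathbb EF_\sigma(W)\le\mathbb EF(X)+6G\sigma(1+N)$. Otherwise $W=0$, and $X$ is being compared with pure noise of the same size. Thus a good isotropic private learner certifies a good solution with flatness radius of order $1/N$. For fixed $C$ and $T$, this is the same dependence on $N$ that Theorem 2 requires.

**Theorem 7 (SAM flatness is not enough).** There is an absolute constant $c_1$ for which the following holds when $d\ge c_1(N^2+\log 2M)$. For every centrally private algorithm, there are nonnegative, convex, $1$-Lipschitz client losses such that:

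- all of them vanish on a common ball of radius $0.1$ inside the unit ball;
- the algorithm's output $w$ has $\mathbb EF(w)\ge0.05$.

## 6 Conclusion

Training with Gaussian weight perturbation can be made private without changing its outcome, for arbitrary landscapes and with a number of clients independent of the model size. The optimal number of clients for this task and the optimal convergence rate are both determined here up to constants.

Three limitations remain. Theorem 2 does not cover server optimizers that are nonlinear in the exact updates, such as FedAdam. Broadcast size and computation still grow with $d$. Finally, how large a radius $\sigma$ a given network tolerates is an empirical question.

## Appendix A. Main Proof

### A.1 Notations and Preliminaries

For $w\ne0$, write $\bar w=w/\|w\|$. Let $\bar 0$ be a fixed unit vector. We use Pinsker's inequality, the chain rule for KL divergence, the Gaussian Poincaré inequality, and the following standard facts.

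**(F1)** [23] Adding $\mathcal N(0,\tau^2I)$ to a query of sensitivity $S$ is $S^2/(2\tau^2)$-zCDP. The parameters add under adaptive composition. Changing $n$ clients of an $\epsilon^2/2$-zCDP algorithm changes its law by at most $n^2\epsilon^2/2$ in KL divergence.

**(F2)** [24] If $\gamma=\mathcal N(0,1)$ and the monotone map $\psi$ transports $\gamma$ to $\mu$, then $\int(\psi(x)-x)^2\,d\gamma\le2\,\mathrm{KL}(\mu\|\gamma)$.

**(F3)** Suppose $\mathbb E_Qe^{tH}\le e^{t^2b^2/2}$ for all real $t$, and $\mathrm{KL}(P\|Q)\le K$. The Donsker–Varadhan inequality gives

$$\mathbb E_PH\le b\sqrt{2K},\qquad \mathbb E_P|H|\le b\sqrt{2(K+\log2)}.$$

**(F4)** Let $y=w+r\xi\in\mathbb R^k$ and $\ell^2=\|w\|^2+r^2k$. Then

$$\mathbb E(\|y\|-\ell)^2\le\frac{\operatorname{Var}\|y\|^2}{\ell^2}=\frac{4r^2\|w\|^2+2r^4k}{\ell^2}\le4r^2 .$$

The bound is $2r^2$ when $w=0$. Also, Chebyshev's inequality gives $\Pr(\|\xi\|^2<k/2)\le8/k$.

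### A.2 Preliminary Lemmas

**Lemma 1.** Let $F$ be $G$-Lipschitz, $r>0$, $a\ge0$ and $r_+^2=r^2+a^2$. Then:

(i) $\mathbb EF_r(w+a\xi)=F_{r_+}(w)$, and likewise for gradients;

(ii) $\|\nabla^2F_r\|_F\le G/r$ everywhere;

(iii) $\mathbb E\|\nabla F_r(w+a\xi)-\nabla F_{r_+}(w)\|^2\le G^2a^2/r^2$.

*Proof.* Part (i) holds because Gaussian variances add. Gaussian integration by parts gives $\nabla^2F_r(w)=r^{-1}\mathbb E[\nabla F(w+r\xi)\xi^\top]$. The coordinates of $\xi$ are orthonormal in $L^2$, so Bessel's inequality applied to each row gives (ii). Part (iii) follows from (ii) and the Poincaré inequality applied to each coordinate of $\nabla F_r$. ∎

Fix a *null* dataset. Say that an instance has *activity* $p$ if all but $pM$ clients are null (central model), or if its population is a mixture that gives weight $1-p$ to the null dataset (local model). The remaining clients are *active*.

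**Lemma 2.** Let $P$ be the output law of a private algorithm on an instance of activity $p$, and let $Q$ be its law when all clients are null. Then $\mathrm{KL}(P\|Q)$ is at most $p^2N^2/2$ in the central model and at most $3p^2N^2$ in the local model.

*Proof.* The central case is (F1). In the local case, fix a public history. The next message has law $Q_0$ for a null client and law $(1-p)Q_0+pQ_1$ on the instance, where $e^{-\epsilon}\le dQ_1/dQ_0\le e^\epsilon$. Bounding KL by $\chi^2$ gives at most $p^2(e^\epsilon-1)^2\le3p^2\epsilon^2$ for this message. Summing over the $M$ messages proves the claim. ∎

For the next lemma, let $v,u_1,u_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^k$. Consider an instance of activity $p$ in which the data of active client $i$ are a function of $v+u_i$. In the central model, let $u=u_i$ for a uniformly chosen active client. In the local model, let $u$ be a fresh standard Gaussian vector.

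**Lemma 3.** The output $w\in\mathbb R^k$ of any private algorithm satisfies

$$\mathbb E|\langle\bar w,v\rangle|\le2+3pN,\qquad\mathbb E|\langle\bar w,u\rangle|\le4 .$$

The same holds under central $(\epsilon,\delta)$-DP with $\delta\le\epsilon/\sqrt k$.

*Proof.* In the local model, compare the law of $(v,w)$ with $\mathcal N(0,I)\otimes Q$, under which $\langle\bar w,v\rangle$ is standard normal. Lemma 2 and (F3) give the first bound. The second holds because $u$ is independent of $w$.

In the central model, let clients $1,\dots,n$ be active, where $n=pM$. Draw an extra Gaussian vector $u_0$ and put $\tilde w=\operatorname{sign}(\langle\bar w,v+u_0\rangle)\,\bar w$. The Gaussian vector $v-\sum_{i=0}^nu_i$ is uncorrelated with every $v+u_i$, so it is independent of $\tilde w$. Hence $\mathbb E\langle\tilde w,v\rangle=\sum_{i=0}^n\mathbb E\langle\tilde w,u_i\rangle$. By Jensen's inequality,

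$$\mathbb E|\langle\bar w,v\rangle|\le\mathbb E\langle\tilde w,v+u_0\rangle=2\,\mathbb E\langle\tilde w,u_0\rangle+\sum_{i=1}^n\mathbb E\langle\tilde w,u_i\rangle. \tag{4}$$

The first term on the right is at most $2\,\mathbb E|\langle\bar w,u_0\rangle|\le2$.

Fix $i\ge1$ and let $Y=\langle\tilde w,u_i\rangle$. Let $Y'$ be the same quantity when the algorithm is run with client $i$ replaced by a null client. Then $Y'$ is standard normal. Under zCDP, the two joint laws of $(\tilde w,u_i)$ are within KL divergence $\epsilon^2/2$. So (F3) gives $\mathbb EY\le\epsilon$ and $\mathbb E|Y|\le2$.

Under $(\epsilon,\delta)$-DP, condition on $v$ and all the $u_j$, and use $|Y|,|Y'|\le\|u_i\|$. Comparing positive and negative parts separately gives

$$\mathbb EY\le\frac{e^\epsilon-e^{-\epsilon}}{\sqrt{2\pi}}+2\delta\sqrt k\le3\epsilon,\qquad \mathbb E|Y|\le e^\epsilon+\delta\sqrt k\le4 .$$

Substituting into (4), and noting that $|Y|=|\langle\bar w,u_i\rangle|$, proves both bounds. ∎

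### A.3 Proof of Privacy Analysis

*Proof of Theorem 1.* (a) The average has sensitivity $2C/M$. By (F1), $T$ rounds have zCDP parameter $T(2C/M)^2/(2\tau^2)=\epsilon^2/2$.

(b) Each value of a bit has probability between $(1-\theta)/2$ and $(1+\theta)/2$. The ratio of these numbers is $e^\epsilon$, which proves privacy.

Let $h_i(y)=\theta(\|\Delta_i\|/C)\operatorname{sign}\langle\Delta_i,y\rangle$. Since $h_i$ is odd, $b_iy_i$ has density $1+h_i$ with respect to $\mathcal N(0,I_d)$. Its mean is $\theta\sqrt{2/\pi}\,\Delta_i/C=\Delta_i/\lambda$. Its KL divergence from $\mathcal N(0,I_d)$ is at most $\mathbb Eh_i^2\le\theta^2$.

This density depends only on the coordinate along $\Delta_i$. Let $\Psi_i$ apply the monotone transport map to that coordinate and fix the others. For independent standard Gaussian vectors $z_i$, the vector $\Psi_i(z_i)$ has the law of $b_iy_i$. By (F2), $\mathbb E\|\Psi_i(z_i)-z_i\|^2\le2\theta^2$. Therefore $\hat g$ has the law of

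$$\frac\lambda m\sum_iz_i+\frac\lambda m\sum_i\big(\Psi_i(z_i)-z_i\big).$$

The first sum is $\tau z$ with $\tau=\lambda/\sqrt m$, and it depends only on the seed $(z_1,\dots,z_m)$. The second has mean $g$ and total variance at most $2\lambda^2\theta^2/m=\pi C^2/m$. ∎

### A.4 Proof of Simulation Analysis

*Proof of Theorem 2.* Realize the aggregator as in Definition 4, with all seeds drawn in advance. Let $\mathcal R$ consist of the data, the cohorts and the clients' coins.

**Step 1: no remainder.** Suppose every $e^t$ is zero. Define

$$\sigma\xi^{t+1}=\tau(Az)^t+\omega^t .$$

In each coordinate, this sequence is centered Gaussian with covariance

$$\tau^2AA^\top+(\sigma^2I_T-\tau^2AA^\top)=\sigma^2I_T .$$

Hence $\xi^0,\dots,\xi^T$ are independent standard Gaussian vectors, jointly independent of $\mathcal R$. Algorithm 1 now reads $x^{t+1}=w^0+(Ag)^t+\sigma\xi^{t+1}$, which is (1). The two trajectories are the same measurable function of $(\mathcal R,\xi^0,\dots,\xi^T)$, so $P=Q$.

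**Step 2: general remainder.** Put $\kappa^2=\sigma^2-\tau^2\|A\|^2>0$. Split the public noise as $\omega^t=\tilde\omega^t+\kappa\zeta^t$. Here $\tilde\omega$ has covariance $\tau^2(\|A\|^2I_T-AA^\top)$ in each coordinate, and the $\zeta^t$ are independent standard Gaussian vectors.

Let $\Omega$ consist of $\mathcal R$, $\xi^0$, $\tilde\omega$ and all the seeds. Given $\Omega$ and $x^0,\dots,x^t$, the vectors $g^j$ and $e^j$ are determined for all $j\le t$, while $\zeta^t$ is still fresh. So $x^{t+1}$ is conditionally Gaussian, with covariance $\kappa^2I_d$ and mean

$$w^0+(Ag)^t+\tau(Az)^t+\tilde\omega^t+(Ae)^t .$$

Compare this process with the one in which the last term is deleted. By Step 1, the latter has marginal law $Q$. Both processes give $\Omega$ the same law. Data processing and the chain rule therefore yield

$$\mathrm{KL}(P\|Q)\le\frac1{2\kappa^2}\sum_t\mathbb E\|(Ae)^t\|^2,$$

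where the expectation is under Algorithm 1.

Under that algorithm, the seed of round $j$ is independent of the updates of round $j$ and of $e^0,\dots,e^{j-1}$, taken together. Thus the $e^j$ are orthogonal in $L^2$, and $\mathbb E\|(Ae)^t\|^2\le\nu^2\sum_jA_{tj}^2$. This proves (2).

**Step 3: FedAvg.** In the central model, $\tau\|A\|\le2CT^{3/2}/N\le\sigma$.

In the local model, $\sqrt m=N/(\epsilon\sqrt T)$ and $\theta\ge0.46\epsilon$. So $N\ge4N_\star$ implies $\tau^2T^2\le\sigma^2/2$. Then (2) is at most $\pi C^2T^2/(m\sigma^2)=\pi(\epsilon N_\star/N)^2$, and Pinsker's inequality finishes the proof. ∎

*Proof of Theorem 3.* Let $T=3n$ and $w^0=0$. Each client holds a bit, and the null bit is $0$. We compare the all-null instance with an instance of activity $p$ whose active clients hold $1$.

Take $p=\lfloor1/\epsilon\rfloor/M$ in the central model and $p=1/(3N)$ in the local model. In both cases $p\ge1/(3N)$. By Lemma 2 and Pinsker's inequality, the outputs of any private algorithm on the two instances are within total variation $1/2$.

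The local rule has three phases of $n$ rounds each.

1. A client returns $C$ times its bit.
2. A client returns $0$.
3. A client returns $C$ if the average of $x^n,\dots,x^{2n-1}$ exceeds $nCp/4$, and $0$ otherwise.

The average in phase 3 equals $w^n$ plus independent $\mathcal N(0,\sigma^2/n)$ noise. On the null instance, $w^n=0$. On the other instance, $w^n\ge nCp/2$ with probability at least $0.99$. This is deterministic in the central model. In the local model it follows from Chebyshev's inequality, because the number of ones in phase 1 is binomial with mean $pM/3\ge N/9\ge400$.

Suppose that $nCp/4\ge3\sigma/\sqrt n$. Since also $nC\ge6\sigma$, the event $\{x^T>3\sigma\}$ has probability at most $0.01$ on the null instance and at least $0.98$ on the other. The two output laws of the simulator would then be at total variation distance more than $0.7$, a contradiction.

Hence $p<12\sigma/(Cn^{3/2})$. It follows that $N>Cn^{3/2}/(36\sigma)\ge N_\star/200$. ∎

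### A.5 Proof of Convergence Analysis

*Proof of Theorem 4.* Put $L=G/\sigma$ and $y=w^t-\eta\tau z^t$, so that $w^{t+1}=y-\eta(g^t+e^t)$. By Lemma 1(ii),

$$F_{r_{t+1}}(w^{t+1})\le F_{r_{t+1}}(y)-\eta\langle\nabla F_{r_{t+1}}(y),g^t+e^t\rangle+\frac{L\eta^2}2\|g^t+e^t\|^2 .$$

First average over the aggregator's seed. Since $r_{t+1}^2+\eta^2\tau^2=r_t^2$, Lemma 1(i) gives

$$\mathbb EF_{r_{t+1}}(y)=F_{r_t}(w^t),\qquad\mathbb E\nabla F_{r_{t+1}}(y)=\nabla F_{r_t}(w^t).$$

These identities replace the usual noise term proportional to $d$. Because $e^t$ is centered, Lemma 1(iii) and the Cauchy–Schwarz inequality give

$$|\mathbb E\langle\nabla F_{r_{t+1}}(y),e^t\rangle|\le L\eta\tau\nu .$$

Next average over the cohort and its perturbations. Given the past, the updates are independent and have norm at most $G$. Thus $\mathbb Eg^t=\nabla F_{r_t}(w^t)$ and $\mathbb E\|g^t\|^2\le\|\nabla F_{r_t}(w^t)\|^2+G^2/m$. If $L\eta\le1$, we obtain

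$$\mathbb EF_{r_{t+1}}(w^{t+1})\le\mathbb EF_{r_t}(w^t)-\frac\eta2\,\mathbb E\|\nabla F_{r_t}(w^t)\|^2+\frac{L\eta^2}2\Big(\frac{G^2}m+\nu^2+2\tau\nu\Big).$$

Summing over $t$ and using $F_\sigma\ge\inf F$ gives

$$\mathbb E\|\nabla F_{r_J}(w^J)\|^2\le\frac{2D}{\eta T}+L\eta\Big(\frac{G^2}m+\nu^2+2\tau\nu\Big). \tag{5}$$

In the central model, $\eta=sN/(2GT)$, so $L\eta\le1$. Then (5) is at most $4GD/(sN)+G^2/M$.

In the local model, $\eta=(s\theta/G)\sqrt{2m/(\pi T)}$, so again $L\eta\le1$. Using $0.46\epsilon\le\theta\le1/2$, the right side of (5) is at most

$$\frac{\sqrt{2\pi}\,GD}{s\theta\sqrt M}+\sqrt{\frac2{\pi M}}\,\big(\theta(1+\pi)+\sqrt2\,\pi\big)G^2\le\frac{5.5\,GD}{sN}+\frac{5.5\,G^2}N .$$

Since $G^2\le GD/s$ and $\|\nabla F_r\|\le G$, (3) follows in both models. The claim about $\hat w$ follows from Lemma 1(i) and (iii). ∎

*Proof of Theorem 5.* Take $w^0=0$. We will choose a small absolute constant $c_2$, and then a large $c_0\ge2/c_2$. Let

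$$p_*=\min\Big\{1,\sqrt{\frac{c_2D}{2GsN}}\Big\}.$$

In the local model, set $p=p_*$. In the central model $Mp_*\ge1$, and we set $p=\lfloor Mp_*\rfloor/M\ge p_*/2$. Define

$$R=\frac D{2pG},\qquad B=\frac Rs,\qquad k=\Big\lceil\frac{R^2\sigma^2}{s^4}\Big\rceil .$$

This $k$ has the stated order. Moreover,

$$pN\le c_2B,\qquad \sqrt k\ge B\ge\frac R\sigma\ge\frac{c_0}2,\qquad\frac{R\sigma}{s^2}\le\sqrt k\le\frac{2R\sigma}{s^2}. \tag{6}$$

Our losses depend only on the first $k$ coordinates, so we may assume $d=k$.

**Step 1: the instance.** Use the random instance of Lemma 3. Null clients have zero loss. Active client $i$ has loss $\phi_{a_i}$, where

$$a_i=\frac{v+u_i}{\|v+u_i\|},\qquad \phi_a(y)=\frac G2\Big(\|y\|-\langle a,y\rangle-\sigma\sqrt k+R\Big)_+ .$$

These losses are nonnegative and $G$-Lipschitz. By (F4), (6) and $\sigma_0-\sigma\le s^2/(2\sigma)$,

$$F_{\sigma_0}(0)\le\frac{pG}2\Big(R+(\sigma_0-\sigma)\sqrt k+3\sigma_0\Big)\le2pGR=D .$$

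So every realization satisfies both assumptions.

**Step 2: the output misses the region of zero loss.** Let $(w,r)$ be the output. With $u$ as in Lemma 3, put

$$a=\frac{v+u}{\|v+u\|},\qquad \chi=|\langle\bar w,a\rangle|,\qquad y=w+r\xi .$$

By (F4), $\|v+u\|\ge\sqrt k$ except with probability $8/k$. Lemma 3 and Markov's inequality give

$$\Pr\big(\chi\sqrt k>B/2\big)\le\frac8k+\frac{2(6+3pN)}B .$$

Suppose $\chi\sqrt k\le B/2$, and let $\ell^2=\|w\|^2+r^2k$. The Cauchy–Schwarz inequality gives $\chi\|w\|+\sqrt{1-\chi^2}\,\sigma\sqrt k\le\ell$. Therefore

$$\ell-\langle a,w\rangle-\sigma\sqrt k\ge-\sigma\sqrt k\,\chi^2\ge-\frac{\sigma B^2}{4\sqrt k}\ge-\frac R4 .$$

In this case, $\phi_a(y)=0$ requires $\big|\|y\|-\ell\big|+r|\langle a,\xi\rangle|\ge3R/4$. By (F4) and Markov's inequality, this has probability at most $4r/R\le6\sigma/R$. Altogether,

$$q:=\Pr(\phi_a(y)=0)\le\frac8k+\frac{2(6+3pN)}B+\frac{6\sigma}R . \tag{7}$$

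**Step 3: the gradient is large.** Almost surely, $-\nabla\phi_a(y)=\frac G2(a-\bar y)\mathbf 1\{\phi_a(y)>0\}$. By symmetry, $\mathbb E_\xi\bar y$ is a multiple of $\bar w$ of norm at most one. Hence

$$\mathbb E\langle-\nabla F_r(w),\bar v\rangle\ge\frac{pG}2\Big(\mathbb E\langle a,\bar v\rangle-\mathbb E|\langle\bar w,\bar v\rangle|-2q\Big). \tag{8}$$

By the law of large numbers, $\mathbb E\langle a,\bar v\rangle\to1/\sqrt2$ as $k\to\infty$. By (F4) and Lemma 3,

$$\mathbb E|\langle\bar w,\bar v\rangle|\le\frac8k+\sqrt{\frac2k}\,(2+3pN).$$

By (6), this bound and (7) are both $O(c_2+1/c_0)$. Choose the constants so that the bracket in (8) is at least $1/2$. Then

$$\mathbb E\|\nabla F_r(w)\|^2\ge\frac{p^2G^2}{16}\ge\frac{p_*^2G^2}{64}.$$

This is an average over instances, so it holds for at least one of them. Privacy was used only through Lemma 3, which also covers $(\epsilon,\delta)$-DP. ∎

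### A.6 Proof of Flatness Analysis

*Proof of Theorem 6.* By uniform approximation, we may assume that $F$ is smooth. The event $X=0$ contributes nothing.

For $X\ne0$, let $\xi^\perp$ be the component of $\xi$ orthogonal to $X$, and put $Y=\|X\|\,\xi^\perp/\|\xi^\perp\|$. Choose $\varphi\in[0,\pi/2]$ with $\sin\varphi=\rho\sqrt d/\|X\|$. Define

$$X_t=X\cos t+Y\sin t,\qquad Y_t=-X\sin t+Y\cos t .$$

Then $X_\varphi=W+\rho\sqrt d\,\xi^\perp/\|\xi^\perp\|$. By (F4),

$$\mathbb E\|X_\varphi-(W+\rho\xi)\|\le\sigma\Big(\sqrt d-\sqrt{d-1}+\sqrt2+\sqrt{2/\pi}\Big)\le3\sigma . \tag{9}$$

It remains to bound

$$H=F(X_\varphi)-F(X)=\int_0^\varphi\langle\nabla F(X_t),Y_t\rangle\,dt .$$

Keep the function $F$ fixed, but first draw $X$ from the output law $Q$ for zero losses. Condition on $\|X\|$, which fixes $\varphi$. By isotropy, $(X,Y)$ is a uniformly random orthogonal pair of equal lengths. So $(X_t,Y_t)$ has the same law for every $t$.

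A uniform unit vector $U$ in $\mathbb R^n$ satisfies $\mathbb Ee^{\langle b,U\rangle}\le e^{\|b\|^2/(2n)}$. Apply Jensen's inequality in $t$, then this bound with $n=d-1$, and finally $\varphi\le\frac\pi2\sin\varphi$. For every real $\beta$,

$$\mathbb E_Q\big[e^{\beta H}\,\big|\,\|X\|\big]\le\exp\Big(\frac{\beta^2\varphi^2G^2\|X\|^2}{2(d-1)}\Big)\le\exp\Big(\frac{5\beta^2G^2\sigma^2}2\Big).$$

By Lemma 2 with $p=1$, the true law of $(X,\xi)$ is within KL divergence $3N^2$ of $Q\otimes\mathcal N(0,I_d)$. So (F3) gives

$$\mathbb E|H|\le G\sigma\sqrt{10(3N^2+\log2)}\le G\sigma(6N+3).$$

Adding $3G\sigma$ from (9) completes the proof. ∎

*Proof of Theorem 7.* Use Lemma 3 with $p=1$ and $k=d$. Let $a_i=(v+u_i)/\|v+u_i\|$ and

$$f_i(y)=(\|y-a_i\|-0.9)_+ .$$

Let $\mathcal E$ be the event that $\langle a_i,\bar v\rangle\ge0.6$ for all $i$. Each of these inner products is within $0.1$ of $1/\sqrt2$ except with probability $e^{-\Omega(d)}$. For large $c_1$, a union bound gives $\Pr(\mathcal E)\ge1/2$.

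On $\mathcal E$, we have $\|a_i-0.6\bar v\|\le0.8$ for all $i$. Hence every loss vanishes on the ball of radius $0.1$ around $0.6\bar v$.

Put $\chi_i=|\langle\bar w,a_i\rangle|$. Since $\|w-a_i\|\ge\sqrt{1-\chi_i^2}\ge1-\chi_i$, we have $F(w)\ge0.1-\frac1M\sum_i\chi_i$. For large $c_1$, Lemma 3 and (F4) give

$$\mathbb E\,\frac1M\sum_i\chi_i\le\frac8d+\frac{6+3N}{\sqrt d}\le\frac1{40}.$$

Therefore $\mathbb E[F(w)\mid\mathcal E]\ge0.05$, and some instance in $\mathcal E$ has the required properties. ∎
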